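\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\Wide}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tran}{^{\mathsf{t}}}
\newcommand{\width}{\mathrm{wd}}
\newcommand{\tref}{\theta_{\mathrm{ref}}}

\title{Stochastic Sharpness-Aware Minimization Selects Minima by Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic sharpness-aware minimization (S-SAM) evaluates every gradient at weights perturbed by isotropic normal noise. We determine its long-run behavior for homogeneous networks of depth $L\ge2$ under the squared loss, covering diagonal linear and ReLU networks subject to a non-degeneracy condition. In the long run the algorithm does not behave like a diffusion. It changes basins through macroscopic jumps, and its stationary distributions at step-size $\alpha$ obey a large deviation principle with speed $\alpha^{-2/(2L-1)}$ in place of $\alpha^{-1}$. The rate function ranks minima by the widths of their basins and ignores the heights of barriers. With step-sizes $(\log k)^{-\beta}$, the projected iterates spend almost all their time near the widest minima if $\beta<L-1/2$, from every initialization, and can freeze at any local minimum if $\beta>L-1/2$. For deep diagonal networks we remove the projection and find a second threshold, $\beta=L-1$, below which the iterates escape to infinity. In this model the widest minima recover the support of a sparse signal under an incoherence condition, although in general they need not minimize the S-SAM objective.
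\end{abstract}

\section{Introduction}

Flat minima were originally described as large connected regions of weight space on which the loss stays small (Hochreiter and Schmidhuber, 1997). A simple way to search for them is to add normal noise to the weights before each gradient evaluation. The resulting algorithm performs stochastic gradient descent on the sum of the empirical loss and its average sharpness, and it underlies the non-vacuous generalization bounds of Dziugaite and Roy (2017). Following Clara, Langer, and Schmidt-Hieber (2025), we call it \textit{stochastic sharpness-aware minimization} (S-SAM).

Clara et al.\ (2025) analyze S-SAM for diagonal linear networks. They compute the induced regularizer, describe the critical points, and show that the limit points of a projected recursion with square-summable step-sizes are critical. This leaves open which critical point the algorithm prefers. The question matters, because from depth three onward the regularizer turns even the zero network into a strict local minimizer. As a next step, they propose to study S-SAM with a constant step-size as a diffusion and to characterize its stationary distribution.

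For a diffusion, and for gradient descent with sub-normal noise, the answer is known. At step-size $\alpha$, leaving a local minimum takes $\exp(c/\alpha)$ steps, where $c$ measures the height of the surrounding barrier relative to the noise covariance. We show that S-SAM follows a different law. The gradient of the squared loss of a depth $L$ network grows like the power $2L-1$ of the weights. A single perturbation of size $\alpha^{-1/(2L-1)}$ therefore moves the iterate by a distance of order one. Such a perturbation has probability $\exp(-c\,\alpha^{-2/(2L-1)})$, which is far larger than that of a gradual climb. Moreover, the resulting jump is asymptotically independent of the labels and of the current weights. These jumps govern the long-run behavior, and only the distance that they must cover matters.

\subsection{Contributions}

We address four questions.
\begin{itemize}
\item What is the long-run distribution of S-SAM with a small constant step-size, and how long does the algorithm remain at a local minimum? (Theorem~\ref{thm:main})
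\item How slowly must the step-sizes decay for the outcome to be independent of the initialization? (Theorem~\ref{thm:anneal})
\item For which step-sizes can the projection be removed? (Theorem~\ref{thm:free})
\item Do the selected minima identify the correct features, and do they minimize the regularized loss? (Theorems~\ref{thm:sparse} and~\ref{thm:scalar})
\end{itemize}
The first two are answered for homogeneous networks in general, and the last two for diagonal linear networks of depth at least three. We analyze the recursion itself, without substituting a model for its gradient noise.

\subsection{Related Work}

\textit{Weight Noise:} The regularizers induced by normal weight noise are studied by Orvieto et al.\ (2023) and Clara et al.\ (2025). Section~\ref{sec:diag} uses the formula for the regularizer and the balancing identity from the latter article. Camuto et al.\ (2021) show that normal noise injected into the activations produces sub-Weibull gradient noise, and they model training by an equation with stable noise. The observation that depth turns normal noise into heavy-tailed noise is thus not new, see also Vladimirova et al.\ (2019). Our concern is its exact effect on the algorithm.

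\textit{Light-Tailed Gradient Noise:} The closest results are due to Azizian et al.\ (2024, 2025), who determine the long-run distribution and global convergence time of stochastic gradient descent with sub-normal noise. Their speed is $\alpha^{-1}$, and their noise assumption fails for S-SAM when $L\ge2$. Under sub-normal noise, step-sizes of order $o(1/\log k)$ already make the iterates track the gradient flow (Bena\"im, 1999), the same logarithmic scale as in simulated annealing (Hajek, 1988). We use the reduction to spanning trees of Freidlin and Wentzell (2012, Chapter 6).

\textit{Heavy-Tailed Gradient Noise:} Under power-law noise, exit times are polynomial and depend on basin width. This has been proposed as an explanation for the preference for wide minima (\c{S}im\c{s}ekli et al., 2019; Wang et al., 2022), with the tail behavior as a hypothesis. The noise in S-SAM has moments of all orders and falls outside this theory. For Weibull tails, the dominance of large jumps goes back to Nagaev (1969), and we use the usual truncation argument for such tails. Imkeller et al.\ (2009) derive exit times for one-dimensional L\'evy-driven equations, and Bazhba et al.\ (2020) prove sample path large deviations for random walks. We are not aware of an earlier description of the stationary distribution of a non-convex training algorithm in this regime.

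\textit{Unstable Discretizations:} Explicit schemes with super-linear drift and normal noise can be transient (Roberts and Tweedie, 1996; Mattingly et al., 2002). The divergence statements in Theorem~\ref{thm:free} rest on the same mechanism.

\subsection{Organization}

Section~\ref{sec:setup} introduces the algorithm and its jumps. Section~\ref{sec:long} contains the general results, Section~\ref{sec:diag} treats diagonal linear networks, and Section~\ref{sec:end} discusses limitations. All proofs are given in Appendices~\ref{app:setup}, \ref{app:long}, and~\ref{app:diag}.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, the open ball of radius $\epsilon$ around $x$ is $B(x,\epsilon)$, and $\#S$ is the cardinality of $S$. Positive constants $c$ and $C$ may change from line to line. They may depend on the network, the data, and the noise level, but never on the step-size. Throughout,
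\[
m=2L-1\qquad\text{and}\qquad \nu=\nu(\alpha)=\frac{\alpha^{-2/m}}{2\eta^2}.
\]

\section{Training Homogeneous Networks with S-SAM}\label{sec:setup}

Fix data $(\bX_i,Y_i)$, $i=1,\dots,n$. Let $f_i(\theta)\in\R$ be the output at $\bX_i$ of a network with weights $\theta\in\R^p$, and set $\ell_i=(f_i-Y_i)^2$. Let $\Pi$ be the projection onto the closed ball $\Theta$ of radius $r$ around the origin. For a noise level $\eta>0$, the projected S-SAM recursion is
\begin{equation}\label{eq:rec}
\theta_{k+1}=\Pi(\theta_k-\alpha_kg_k),\qquad g_k=\nabla\ell_{i_k}(\theta_k+\eta\xi_k)+2\lambda(\theta_k-\tref).
\end{equation}
The indices $i_k$ are uniform, the vectors $\xi_k$ are standard normal, and all are independent. The case $\lambda=0$ is the recursion of Clara et al.\ (2025). A value $\lambda>0$ adds the Kullback--Leibler term of a PAC Bayes bound with prior mean $\tref$, which Dziugaite and Roy (2017) draw at random. The conditional mean of $g_k$ is $\nabla\LR(\theta_k)$ for the smooth function
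\[
\LR(\theta)=\frac1n\sum_{i=1}^n\E\big[\ell_i(\theta+\eta\xi)\big]+\lambda\|\theta-\tref\|^2 .
\]

Write $\Phi_t$ for the projected gradient flow $\dot\theta\in-\nabla\LR(\theta)-N_\Theta(\theta)$, where $N_\Theta$ is the normal cone, and $\Crit$ for its set of stationary points. The flow exists uniquely, has bounded speed, satisfies $\|\Phi_t(x)-\Phi_t(y)\|\le e^{Ct}\|x-y\|$, and strictly decreases $\LR$ outside $\Crit$ (Brezis, 1973, Chapter III). If $\Crit$ is finite, every trajectory therefore converges to a point of $\Crit$. Finally, define the \textit{jump maps}
\[
J_i(z)=-2f_i(z)\nabla f_i(z).
\]

\begin{assumption}\label{ass}
\begin{enumerate}
\item Each $f_i$ is locally Lipschitz, positively homogeneous of degree $L\ge2$, and continuously differentiable on an open cone $\Omega$ of full measure.
\item For each $u\ne0$ there are $i$ and $z\in\Omega$ with $\langle J_i(z),u\rangle>0$.
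\item The set $\Crit$ is finite.
\end{enumerate}
\end{assumption}

Our main example is the diagonal linear network $f_i(\theta)=\bX_i\tran w$, where $w_j=w_{1,j}\cdots w_{L,j}$ for $j=1,\dots,d$. We call $(w_{1,j},\dots,w_{L,j})$ the $j$th \textit{block} of $\theta$. Let $D$ be the matrix with rows $n^{-1/2}\bX_i\tran$ and columns $D_j$, and let $\bY$ have entries $n^{-1/2}Y_i$. For $\lambda=0$, Lemma 1 of Clara et al.\ (2025) gives
\begin{equation}\label{eq:diagloss}
\LR(\theta)=\|\bY-Dw\|^2+\sum_{j=1}^d\|D_j\|^2\Big(\prod_{\ell=1}^L(w_{\ell,j}^2+\eta^2)-w_j^2\Big).
\end{equation}

\begin{lemma}\label{lem:examples}
Assumption~\ref{ass} holds in the following cases.
\begin{enumerate}
\item Diagonal linear networks with $\lambda=0$, for Lebesgue almost all data and all sufficiently large $r$.
\item Fully connected networks without biases, with linear, leaky ReLU, or ReLU activation, hidden widths at least two, and inputs that span the input space, for any $r>0$, any $\lambda>0$, and almost every $\tref$.
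\end{enumerate}
\end{lemma}

The role of the jump maps becomes visible after rescaling the perturbed weights. Put $z_k=\alpha_k^{1/m}(\theta_k+\eta\xi_k)$. By homogeneity,
\begin{equation}\label{eq:jump}
-\alpha_kg_k=J_{i_k}(z_k)+2\alpha_k^{L/m}\,Y_{i_k}\nabla f_{i_k}(z_k)-2\alpha_k\lambda(\theta_k-\tref).
\end{equation}
For bounded $z_k$, the last two terms vanish with the step-size. Typically $z_k$ is close to zero, but it lands near a given $z$ with probability about $\exp(-\nu\|z\|^2)$. We may thus think of $\|z\|^2$ as the cost of the jump $J_i(z)$.

\section{Long-Run Behavior of the Projected Recursion}\label{sec:long}

Assumption~\ref{ass} is in force throughout this section.

\subsection{The Widest Minima}

A \textit{path} is a finite concatenation of segments of the flow and jumps $x\mapsto\Pi(x+J_i(z))$ with $z\in\Omega$. Its \textit{duration} is the total flow time, and its \textit{cost} is the sum of $\|z\|^2$ over its jumps. Set
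\[
V(x,y)=\lim_{\epsilon\to0}\ \inf\big\{\text{cost of a path from $x$ that ends in }B(y,\epsilon)\big\}.
\]
Following the flow is free, whatever its speed. Hence $V$ is unchanged if the flow of $\LR$ is replaced by that of $\varphi\circ\LR$, for any smooth $\varphi$ with $\varphi'>0$. In this sense $V$ carries no information about the heights of barriers.

For $a\in\Crit$, an \textit{$a$-tree} is a spanning tree on $\Crit$ with all edges directed toward $a$. Give the edge $b\to b'$ the weight $V(b,b')$, and let $E(a)$ be the least total weight of an $a$-tree. Define the set of \textit{widest minima} and the \textit{rate function} by
\[
\Wide=\operatorname*{arg\,min}_{a\in\Crit}E(a),\qquad I(y)=\min_{a\in\Crit}\big(E(a)+V(a,y)\big)-\min_{a\in\Crit}E(a).
\]

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item The function $V$ satisfies the triangle inequality. From any $x\in\Theta$, paths of duration zero and cost at most $C_1\|x-y\|^{2/m}$ end arbitrarily close to any $y\in\Theta$, where $C_1$ does not depend on $r$.
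\item Every point of $\Wide$ is a strict local minimizer of $\LR$ on $\Theta$. The function $I$ is continuous and vanishes exactly on $\Wide$.
\end{enumerate}
\end{lemma}

To explain the name, consider the \textit{width} $\width(a)=\min_{b\in\Crit\setminus\{a\}}V(a,b)$ of a local minimizer. Since $\|J_i(z)\|\le C_0\|z\|^m$, the jumps on a path of cost $h$ have total length at most $C_0h^{m/2}$. If the flow moves the points of $B(a,\rho)$ monotonically toward $a$, then $\width(a)\ge(\rho/C_0)^{2/m}$. If some point at distance $\rho$ lies outside the basin of $a$, then $\width(a)\le C_1\rho^{2/m}$. The tree weights $E$ aggregate such distances over the whole landscape.

\subsection{Constant Step-Sizes}

We allow the step-sizes to vary slightly, which will be useful later:
\begin{equation}\label{eq:adm}
\alpha-\alpha^2\le\alpha_k\le\alpha\qquad\text{for all }k.
\end{equation}
Let $\mu_N(F)=N^{-1}\sum_{k<N}\P(\theta_k\in F)$ be the expected fraction of time spent in $F$. The following is our main result.

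\begin{theorem}\label{thm:main}
Let $F\subset\Theta$ be closed, $G\subset\Theta$ relatively open, and $\gamma>0$.
\begin{enumerate}
\item For all sufficiently small $\alpha$, all step-sizes satisfying \eqref{eq:adm}, every initialization, and every $N\ge e^{(2\bar V+1)\nu}$ with $\bar V=\max_{a,b\in\Crit}V(a,b)$,
\[
\mu_N(G)\ge e^{-\nu(\inf_GI+\gamma)},\qquad \mu_N(F)\le e^{-\nu(\inf_FI-\gamma)}+\frac{C}{\alpha N}.
\]
\item For each constant step-size $\alpha$ the recursion has a stationary distribution, and any choice $\pi_\alpha$ of stationary distributions satisfies
\[
\liminf_{\alpha\to0}2\eta^2\alpha^{\frac{2}{2L-1}}\log\pi_\alpha(G)\ge-\inf_GI,\qquad
\limsup_{\alpha\to0}2\eta^2\alpha^{\frac{2}{2L-1}}\log\pi_\alpha(F)\le-\inf_FI .
\]
In particular, $\pi_\alpha$ concentrates on $\Wide$.
\item Suppose $\#\Crit\ge2$, start at a local minimizer $a$, and let $\tau_\epsilon$ be the first time at distance less than $\epsilon$ from $\Crit\setminus\{a\}$. Under \eqref{eq:adm} and for all sufficiently small $\epsilon$,
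\[
\lim_{\alpha\to0}\P\Big(\big|2\eta^2\alpha^{\frac{2}{2L-1}}\log\tau_\epsilon-\width(a)\big|\le\gamma\Big)=1 .
\]
\end{enumerate}
\end{theorem}

The logarithm of the escape time is of order $\alpha^{-2/3}$ at depth two and $\alpha^{-2/5}$ at depth three. A diffusion with the same drift and covariance needs at least $\exp(c/\alpha)$ steps. The discrepancy is not caused by sampling the data, since the theorem includes $n=1$.

\subsection{Decaying Step-Sizes}

Now take a fixed $k_0\ge3$ and
\begin{equation}\label{eq:sched}
\alpha_k=\big(\log(k+k_0)\big)^{-\beta},\qquad\beta>0 .
\end{equation}
We say that a trajectory \textit{selects} $\Wide$ if, for every $\epsilon>0$, the fraction of its first $k$ iterates that lie within $\epsilon$ of $\Wide$ tends to one.

\begin{theorem}\label{thm:anneal}
\begin{enumerate}
\item If $\beta<L-1/2$, then from every initialization the trajectory almost surely selects $\Wide$. Its set of limit points is almost surely all of $\Theta$.
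\item If $\beta>L-1/2$, then $\theta_k$ converges almost surely to a point of $\Crit$. When started at any local minimizer, it converges to that minimizer with probability tending to one as $k_0\to\infty$.
\end{enumerate}
\end{theorem}

Square-summability is thus far more than convergence requires, whereas the condition $\alpha_k=o(1/\log k)$ from the sub-normal theory is insufficient at every depth $L\ge2$.

\section{Diagonal Linear Networks}\label{sec:diag}

In this section the network is diagonal, $L\ge3$, $\lambda=0$, and no entry of $D$ vanishes. Outside some ball the gradient flow decreases $\|\theta\|$, see \eqref{eq:diss}. Paths of bounded cost that start in a bounded set therefore remain in a bounded set. It follows that $\Crit$, the restriction of $V$ to $\Crit\times\Crit$, and $\Wide$ are the same for all large $r$. We use these common values.

\subsection{Removing the Projection}

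\begin{theorem}\label{thm:free}
Suppose $\Crit$ is finite, and run \eqref{eq:rec} without projection from any fixed $\theta_0$.
\begin{enumerate}
\item For every constant step-size $\alpha>0$, almost surely $\|\theta_k\|\to\infty$. There are $\kappa,c,C>0$ such that the first time $\tau$ with $\|\theta_\tau\|>\kappa\alpha^{-1/(2L-2)}$ satisfies
\[
\lim_{\alpha\to0}\P\big(c\le\alpha^{1/(L-1)}\log\tau\le C\big)=1 .
\]
If $N=\lceil\exp(\alpha^{-q})\rceil$ with $\frac1{L-1/2}<q<\frac1{L-1}$, then $\mu_N$ concentrates on $\Wide$ as $\alpha\to0$.
\item Under \eqref{eq:sched} with $\beta<L-1$, the fraction of time spent in any bounded set almost surely tends to zero.
\item If $L-1<\beta<L-1/2$, the trajectory selects $\Wide$ with probability tending to one as $k_0\to\infty$.
\item If $\beta>L-1/2$, then with probability tending to one as $k_0\to\infty$ the iterates converge to a point of $\Crit$, which equals $\theta_0$ if $\theta_0$ is a local minimizer.
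\end{enumerate}
\end{theorem}

Unprojected S-SAM thus has no stationary distribution. It nevertheless equilibrates long before it diverges, and the schedules in Part (c) maintain this equilibrium forever.

\subsection{Which Minima are Widest?}

The origin is a strict local minimizer of \eqref{eq:diagloss}, so rapidly decaying step-sizes cannot guarantee feature learning from every initialization. Selection by width can. Let $\mu_D=\max_{j\ne k}|D_j\tran D_k|$ denote the coherence of the design.

\begin{theorem}\label{thm:sparse}
There is a constant $K_L$, depending only on $L$, with the following property. Suppose the inputs have entries $\pm1$, and write $\bY=Dw^*+\varepsilon$ for some $w^*\neq0$ with support $S$. For almost every $\varepsilon$ such that
\begin{equation}\label{eq:signal}
\min_{j\in S}|w^*_j|\ge K_L\eta^L,\qquad
\|D\tran\varepsilon\|_\infty+\mu_D\Big(3^L\|w^*\|_1+\frac{\|\bY\|^2}{\eta^L}\Big)\le\eta^L,
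\end{equation}
the set $\Crit$ is finite and every point of $\Wide$ satisfies $\operatorname{sign}(w_j)=\operatorname{sign}(w^*_j)$ for all $j=1,\dots,d$.
\end{theorem}

For independent random signs, $\mu_D=O(\sqrt{\log(d)/n})$ with high probability. If the non-zero entries of $w^*$ and the standard deviation of normal label noise are of order $\eta^L$, the second condition holds once $n$ exceeds a multiple of $(\#S)^2\log d$. Theorems~\ref{thm:free}(c) and~\ref{thm:sparse} then show that plain S-SAM spends almost all its time near networks with the correct signed support, even when started at zero.

The widest minima can differ from the deepest ones. This already happens for a single coordinate, where the width of the origin can be computed exactly. Define
\[
\phi(u)=\frac{(u^2+1)^{L-1}}{u^{L-2}},\qquad u>0 .
\]
This function is strictly convex, with its minimum at $u^2=(L-2)/L$.

\begin{theorem}\label{thm:scalar}
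Let $n=d=1$, $\bX_1=1$, and $Y_1>\eta^L\min\phi$. Let $u_-<u_+$ be the solutions of $\phi(u)=Y_1/\eta^L$. Then
\[
\width(0)=L\cdot(\eta u_-/2)^{2/(2L-1)},
\]
and $\Wide=\{0\}$ whenever $u_+<2u_-$. For every $L\ge3$ there is an open interval of labels $Y_1$ for which $\Wide=\{0\}$ although $\LR(0)>\min\LR$.
\end{theorem}

For these labels, Langevin dynamics on $\LR$ concentrates on the non-zero minimizers as the temperature vanishes, while S-SAM concentrates on the origin as the step-size vanishes.

\section{Conclusion and Outlook}\label{sec:end}

Normal weight noise affects a deep network in two ways. On average it adds a sharpness penalty, which determines the local minima. Through rare large draws it also moves the iterates between these minima, and this second effect ranks them by width. Depth sets the time scale of the ranking and the schedules under which it takes place.

Our results are asymptotic in the step-size for a fixed network. Since $\nu$ grows slowly when $L$ is large, quantitative predictions at practical step-sizes would require the sub-exponential prefactors. We have not treated biases, other losses, continua of critical points, or the boundary values $\beta=L-1$ and $\beta=L-1/2$. For fully connected networks with $\lambda=0$, finiteness of $\Crit$ remains a hypothesis. Finally, we do not know whether Theorem~\ref{thm:sparse} holds with a sample size linear in $\#S$.

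\appendix

\section{Proofs for Section \ref{sec:setup}}\label{app:setup}

\subsection{Proof of Lemma \ref{lem:examples}}

In both cases the $f_i$ are continuous, piecewise polynomial, and homogeneous, which gives Assumption~\ref{ass}(a).

(a) We may assume that no entry of $D$ vanishes. If $z$ is supported on block $j$ with entries $\pm u$, then
\begin{equation}\label{eq:baljump}
J_i(z)=-2\bX_{ij}^2u^{2L-2}z .
\end{equation}
All sign patterns occur, so Assumption~\ref{ass}(b) holds.

The regularizer in \eqref{eq:diagloss} is a sum of even monomials with positive coefficients, including every $w_{\ell,j}^2$. The radial derivative of the data term is $2L\langle Dw-\bY,Dw\rangle\ge L\|Dw-\bY\|^2-L\|\bY\|^2$. Therefore
\begin{equation}\label{eq:diss}
\langle\theta,\nabla\LR(\theta)\rangle\ge2\LR(\theta)-C,\qquad\LR(\theta)\ge c\|\theta\|^2 .
\end{equation}
For large $r$, the set $\Crit$ thus consists of the zeros of $\nabla\LR$. Differentiating \eqref{eq:diagloss} gives
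\begin{equation}\label{eq:grad}
\frac12\frac{\partial\LR}{\partial w_{\ell,j}}=D_j\tran(Dw-\bY)\prod_{k\ne\ell}w_{k,j}+\|D_j\|^2w_{\ell,j}\Big(\prod_{k\ne\ell}(w_{k,j}^2+\eta^2)-\prod_{k\ne\ell}w_{k,j}^2\Big).
\end{equation}
This yields the balancing identity of Clara et al.\ (2025): along the unprojected flow,
\begin{equation}\label{eq:balance}
\frac{d}{dt}(w_{\ell,j}^2-w_{k,j}^2)=-4\eta^2\|D_j\|^2\prod_{q\ne\ell,k}(w_{q,j}^2+\eta^2)\cdot(w_{\ell,j}^2-w_{k,j}^2).
\end{equation}
At a critical point all weights in block $j$ therefore have modulus $|w_j|^{1/L}$. It suffices to show that finitely many $w$ occur with each support $S$. By \eqref{eq:grad}, they solve
\begin{equation}\label{eq:stat}
\Psi_j:=D_j\tran(Dw-\bY)+\|D_j\|^2\operatorname{sign}(w_j)\,\psi(|w_j|^{1/L})=0,\qquad j\in S,
\end{equation}
where $\psi(u)=u^{2-L}\big((u^2+\eta^2)^{L-1}-u^{2L-2}\big)>0$. Multiply $D_j$ by $1+t$ and shift $\bY$ so that $Dw-\bY$ stays fixed. Only $\Psi_j$ changes, and at a solution its derivative in $t$ is $\pm\|D_j\|^2\psi\ne0$. Hence zero is a regular value of $\Psi$ as a function of $(w_S,D,\bY)$. By the parametric form of Sard's theorem, the solutions $w_S$ are isolated for almost all data. They form a semi-algebraic set, which is then finite.

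(b) The vector $\tref$ enters $\LR$ through a linear term and a constant. By Sard's theorem, for almost every $\tref$ both $\LR$ and its restriction to the boundary sphere have only non-degenerate critical points. Compactness gives Assumption~\ref{ass}(c).

Suppose $u=(U_1,\dots,U_L)$ satisfies $\langle J_i(z),u\rangle\le0$ for all $i$ and $z\in\Omega$, and fix $\bX_i\ne0$. On the non-empty open set where all hidden pre-activations are positive, $f_i=W_Lh$ with $h=W_{L-1}\cdots W_1\bX_i\neq0$. Writing $\dot h$ for the derivative of $h$ along $u$, we have $(W_Lh)(U_Lh+W_L\dot h)\ge0$ for all $W_L$. This forces $U_Lh=0$ and $h\wedge\dot h=0$. Both identities are polynomial, so they hold for all weights. In particular $U_L=0$.

The summands of $h\wedge\dot h$ have different multi-degrees in the $W_\ell$ and so vanish separately. With $A=W_{L-1}\cdots W_{\ell+1}$ and $h'=W_{\ell-1}\cdots W_1\bX_i$, this reads $AW_\ell h'\wedge AU_\ell h'=0$. If $U_\ell h'\ne0$, the widths allow us to make $W_\ell h'$ independent of $U_\ell h'$ and $A$ injective on their span, a contradiction. Hence $U_\ell=0$ for $\ell\ge2$ and $U_1\bX_i=0$ for all $i$, so $u=0$. \qed

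\section{Proofs for Section \ref{sec:long}}\label{app:long}

Projections are non-expansive. If the flow times and jumps of a path of duration $T$ are applied to two starting points, their distance therefore grows by at most the factor $e^{CT}$. We call this \textit{stability}.

\subsection{Proof of Lemma \ref{lem:V}}

(a) The triangle inequality follows by concatenation and stability. By Assumption~\ref{ass}(b) and compactness, there are $\kappa\in(0,1)$ and finitely many jumps whose unit directions $e$ satisfy $\max_e\langle e,u\rangle\ge\kappa$ for all unit vectors $u$. By homogeneity, a jump of length $t$ in one of these directions costs at most $Ct^{2/m}$. The best one with $t=\kappa\|x-y\|$ multiplies the distance to $y$ by at most $\sqrt{1-\kappa^2}$, also after projection. Iterate and sum the geometric series of costs.

(b) By Part (a), $V$ and $I$ are continuous. A local minimizer $a$ is strict, since $\Crit$ is finite. Along a path of cost $h$ from $a$, the loss stays below $\LR(a)+Ch^{m/2}$ and each jump has length at most $C_0h^{m/2}$. For small $h$ the path cannot cross a given small annulus around $a$. Hence $V(a,y)>0$ for $y\ne a$.

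If $a\in\Crit$ is not a local minimizer, there are points of smaller loss arbitrarily close to it. Since $\Crit$ is finite, $V(a,b)=0$ for some $b\in\Crit$ of smaller loss. By iteration we may take $b$ to be a local minimizer. In an optimal $a$-tree, delete the edge leaving $b$ and add $a\to b$. This gives a lighter $b$-tree, so $a\notin\Wide$. Finally, $I(y)=0$ means $V(a,y)=0$ for some $a\in\Wide$, that is, $y\in\Wide$. \qed

\subsection{Estimates on Bounded Time Intervals}

The next two lemmas hold for all sufficiently small $\alpha$, uniformly over step-sizes satisfying \eqref{eq:adm}. We write $\P_x$ for the law started at $x$, and $\E_k$ for the expectation given the first $k$ steps.

\begin{lemma}\label{lem:upper}
Fix $T,h,\epsilon,\gamma>0$ and put $N=\lceil T/\alpha\rceil$. For every $x\in\Theta$, the following has $\P_x$-probability at least $1-e^{-\nu(h-\gamma)}$. There is a path from $x$ of cost at most $h$ that passes through points $x_0,\dots,x_N$ at flow times $k\alpha+o(1)$, with $\|\theta_k-x_k\|\le\epsilon$ for all $k\le N$.
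\end{lemma}

\begin{proof}
We may assume $h>\gamma$. Set $\chi_k=\|\xi_k\|^2/2$ and call step $k$ \textit{large} if $\chi_k>\delta^2\nu$, where $\delta\in(0,1)$ is chosen below. Starting from $x_0=x$, put $x_{k+1}=\Pi(x_k+J_{i_k}(z_k))$ at large steps and $x_{k+1}=\Phi_{\alpha_k}(x_k)$ otherwise. Almost surely $z_k\in\Omega$, so this defines a path. Let $\Delta_k=\|\theta_k-x_k\|^2$.

\textit{Large steps.} For fixed $t\in(0,1)$,
\[
\E\exp\big(t\chi_k\mathbf 1\{\chi_k>\delta^2\nu\}\big)\le1+Ce^{-(1-t)\delta^2\nu/2}.
\]
As $N$ is polynomial in $\nu$, the product of $N$ such factors is at most two. Taking $t$ close to one, Markov's inequality shows that $\sum_{k\text{ large}}\chi_k/\nu\le h-\gamma/2$ outside an event of probability $\frac12e^{-\nu(h-\gamma)}$. There are then at most $h/\delta^2$ large steps. Since $\|z_k\|\le\sqrt{\chi_k/\nu}+r\alpha^{1/m}$, the path has cost at most $h$. By \eqref{eq:jump}, each large step increases $\Delta_k$ by $o(1)$.

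\textit{Other steps.} A flow trajectory satisfies $\frac{d}{dt}\|x(t)-y\|^2\le2\langle\nabla\LR(x(t)),y-x(t)\rangle$ for $y\in\Theta$. With $x'=\Phi_{\alpha_k}(x_k)$, this and non-expansiveness give
\begin{align*}
\|\theta_k-x'\|^2&\le\Delta_k+2\alpha_k\langle\nabla\LR(x_k),\theta_k-x_k\rangle+C\alpha^2,\\
\Delta_{k+1}&\le\|\theta_k-x'\|^2-2\alpha_k\langle g_k,\theta_k-x'\rangle+\alpha_k^2\|g_k\|^2 .
\end{align*}
Hence $\Delta_{k+1}\le(1+C\alpha)\Delta_k+C\alpha^2+H_k$, where
\[
H_k=\Big(2\alpha_k\langle\nabla\LR(\theta_k)-g_k,\theta_k-x'\rangle+\alpha_k^2\|g_k\|^2\Big)\mathbf 1\{\chi_k\le\delta^2\nu\}.
\]
We have $\|g_k\|\le C(1+\chi_k)^{m/2}$, and $\alpha\nu^{m/2}$ is constant. Thus $\alpha\|g_k\|$ is bounded at these steps, and
\[
|H_k|\le C\alpha(1+\chi_k)^{m/2}\mathbf 1\{\chi_k\le\delta^2\nu\}\le C\delta^{m-2}(1+\chi_k)/\nu
\]
with constants independent of $\delta$. Also $|\E_kH_k|\le C\alpha^2$, because $g_k$ is unbiased and the truncation changes the mean by less than any power of $\alpha$.

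Given $A\ge1$, choose $\delta$ so small that $A\nu|H_k|\le(1+\chi_k)/2$, which is possible since $m>2$. The inequality $e^y\le1+y+y^2e^{|y|}$ then yields $\E_ke^{A\nu H_k}\le\exp(CA^2\nu^2\alpha^2)$. By the maximal inequality for non-negative supermartingales and $\alpha\nu\to0$,
\[
\P\Big(\max_{j\le N}\sum_{k<j}H_k>\epsilon'\Big)\le\exp\big(-A\nu\epsilon'+CA^2\nu^2\alpha^2N\big)=\exp\big(-A\nu\epsilon'+o(\nu)\big).
\]
Choose $\epsilon'$ small in terms of $\epsilon$ and $T$, then $A=1+(h+1)/\epsilon'$, and then $\delta$. Outside the two exceptional events, $\Delta_j\le\epsilon'+o(1)+C\alpha\sum_{k<j}\Delta_k$. Gr\"onwall's inequality gives $\Delta_j\le\epsilon^2$.
\end{proof}

A path of small cost stays close to the flow. Hence, for all $T,\epsilon>0$ there is $h_0>0$ with
\begin{equation}\label{eq:track}
\sup_{x\in\Theta}\P_x\Big(\max_{k\le\lceil T/\alpha\rceil}\|\theta_k-\Phi_{k\alpha}(x)\|>\epsilon\Big)\le e^{-h_0\nu}.
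\end{equation}

\begin{lemma}\label{lem:lower}
Fix $\epsilon,\gamma>0$ and a path from $x$ to $y$ of duration $T>0$ and cost $h$. For all $x'$ in a neighborhood of $x$ that does not depend on $\alpha$,
\[
\P_{x'}\big(\theta_{\lceil T/\alpha\rceil}\in B(y,\epsilon)\big)\ge e^{-\nu(h+\gamma)} .
\]
\end{lemma}

\begin{proof}
Assign one step to each jump and $t/\alpha+O(1)$ steps to each flow segment of duration $t>0$, for a total of $\lceil T/\alpha\rceil$. By \eqref{eq:track}, each segment is followed to any fixed accuracy with conditional probability at least $1/2$. By \eqref{eq:jump} and continuity of $J_i$ on $\Omega$, a jump $J_i(z)$ is reproduced to any fixed accuracy if $i_k=i$ and $z_k\in B(z,\delta)$ with $\delta$ small. Conditionally, $z_k$ is isotropic normal with mean $o(1)$ and variance $(1+o(1))/(2\nu)$. This event thus has conditional probability at least $\exp(-\nu(\|z\|+\delta)^2-o(\nu))$. Multiply these finitely many bounds and use stability.
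\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to prove the bounds with $O(\gamma)$ in place of $\gamma$, for $\gamma<1/12$ and non-empty $F$ and $G$. Pick $y_0\in G$ with $I(y_0)\le\inf_GI+\gamma$. Take $\epsilon$ so small that $C_1\epsilon^{2/m}\le\gamma$, that $B(y_0,\epsilon)\cap\Theta\subset G$, and that the sets $U_a=B(a,\epsilon)\cap\Theta$, $a\in\Crit$, are disjoint. Let $U$ be their union.

\textit{Step 1: Lower bounds on transitions.} For $a\in\Crit$ and $y\in\Crit\cup\{y_0\}$, choose a path from $a$ into $B(y,\epsilon/2)$ of cost at most $V(a,y)+\gamma$. By first waiting at $a$, we give all these paths the same duration $T>0$. From any point in the closure of $U_a$, we can first move arbitrarily close to $a$ in zero time at cost at most $\gamma$. Put $N_1=\lceil T/\alpha\rceil$. Stability, Lemma~\ref{lem:lower}, and compactness give
\begin{equation}\label{eq:L}
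\P_x\big(\theta_{N_1}\in B(y,\epsilon)\big)\ge e^{-\nu(V(a,y)+3\gamma)},\qquad x\in U_a .
\end{equation}

\textit{Step 2: Upper bounds on excursions.} Let $\vartheta_j=\theta_{jN_1}$ and $\sigma=\min\{j\ge1:\vartheta_j\in U\}$. All flow trajectories converge to $\Crit$. By compactness there is $j_0$ such that each is within $\epsilon/2$ of $\Crit$ at one of the times $T,\dots,j_0T$. By \eqref{eq:track} and the Markov property, for some $h_0>0$,
\begin{equation}\label{eq:return}
\sup_x\P_x(\sigma>jj_0)\le e^{-jh_0\nu},\qquad j\ge1 .
\end{equation}
We claim that for any fixed $h$, any closed $F'\subset\Theta$, and all $x$ with $\min_{F'}V(x,\cdot)\ge h$,
\begin{equation}\label{eq:U}
\E_x\big[\#\{0\le k\le\sigma N_1:\theta_k\in F'\}\big]\le e^{-\nu(h-4\gamma)} .
\end{equation}
By \eqref{eq:return}, times after $j_1N_1$ contribute a negligible amount if the constant $j_1$ is large. There are only $e^{o(\nu)}$ earlier times, which settles the case $h\le3\gamma$. A path from $x$ that comes within $\epsilon$ of $F'$ costs at least $h-\gamma$. For $h>3\gamma$, Lemma~\ref{lem:upper} with cost level $h-2\gamma$ thus bounds the probability of an earlier visit by $e^{-\nu(h-3\gamma)}$. This proves \eqref{eq:U}. Taking for $F'$ the closure of $U_b$ and using \eqref{eq:L}, we obtain
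\begin{equation}\label{eq:Q}
e^{-\nu(V(a,b)+3\gamma)}\le\P_x(\vartheta_\sigma\in U_b)\le e^{-\nu(V(a,b)-6\gamma)},\qquad x\in U_a .
\end{equation}

\textit{Step 3: Counting visits.} Let $K\ge e^{(2\bar V+1/2)\nu}$. Let $M_a$ be the expected number of $j<K$ with $\vartheta_j\in U_a$, and $M_{ab}$ the expected number of those $j$ for which the next visit of $\vartheta$ to $U$ is in $U_b$. By \eqref{eq:return}, $M=\sum_aM_a\ge cK$, and each $M_a$ is positive by \eqref{eq:L}. The stochastic matrix $Q_{ab}=M_{ab}/M_a$ satisfies the bounds \eqref{eq:Q}.

On each trajectory, the list of visits and the list of their successors differ only in the first and last entry. The probability vector $\mathsf p=(M_a/M)_a$ therefore satisfies $\|\mathsf pQ-\mathsf p\|_1\le2/M$. All entries of $Q$ are at least $q_0=e^{-\nu(\bar V+3\gamma)}$. So $Q$ contracts the $\ell_1$-distance between probability vectors by the factor $1-q_0$, and its invariant vector $\pi$ satisfies
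\[
\pi_a\ge q_0,\qquad\|\mathsf p-\pi\|_1\le\frac{2}{q_0M}=o(q_0).
\]
By the Markov chain tree theorem (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1), $\pi_a$ is proportional to the sum over $a$-trees of the products of $Q$ along their edges. Together with \eqref{eq:Q}, this gives
\begin{equation}\label{eq:visits}
M_a/K=\exp\big(-\nu(E(a)-\min E+O(\gamma))\big),
\end{equation}
where the implied constant depends only on $\#\Crit$.

\textit{Step 4: Conclusion.} Split the sequence $\vartheta$ at its visits to $U$. By \eqref{eq:return}, \eqref{eq:U}, and \eqref{eq:L},
\begin{align*}
\sum_{j<K}\P(\vartheta_j\in F)&\le C+\sum_aM_a\,e^{-\nu(\min_FV(a,\cdot)-5\gamma)},\\
\sum_{j<K}\P(\vartheta_j\in G)&\ge\max_a\,(M_a-1)\,e^{-\nu(V(a,y_0)+3\gamma)} .
\end{align*}
Insert \eqref{eq:visits} and note that $M_a\to\infty$. The estimates are uniform in the starting point, so they apply to each sequence $(\theta_{k+jN_1})_j$ with $0\le k<N_1$. Summing over $k$ proves Part (a).

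For a constant step-size the chain is Feller, because the normal density of $\theta+\eta\xi$ is continuous in $\theta$. As $\Theta$ is compact, a stationary distribution exists. Starting from it and letting $N\to\infty$ in Part (a) proves Part (b).

For Part (c), split the trajectory before $\tau_\epsilon$ at the visits of $\vartheta$ to $U_a$. By \eqref{eq:U}, each excursion meets $U\setminus U_a$ with conditional probability at most $e^{-\nu(\width(a)-6\gamma)}$. A union bound gives the lower bound on $\tau_\epsilon$. By \eqref{eq:L}, this probability is at least $e^{-\nu(\width(a)+3\gamma)}$, and by \eqref{eq:return} each excursion has conditional mean length $O(1/\alpha)$. Hence $\E\tau_\epsilon\le e^{\nu(\width(a)+4\gamma)}$, and Markov's inequality gives the upper bound. \qed

\subsection{Proof of Theorem \ref{thm:anneal}}

Let $\nu_k=\nu(\alpha_k)$, which is a constant multiple of $(\log(k+k_0))^{\beta/(L-1/2)}$. When $k+k_0$ is large, the step-sizes on any window of length $(k+k_0)^{o(1)}$ starting at $k$ satisfy \eqref{eq:adm} with $\alpha=\alpha_k$.

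(a) Here $\nu_k=o(\log k)$. Partition time into consecutive windows $[t_j,t_{j+1})$ of lengths $N_j=\lceil e^{(2\bar V+1)\nu_{t_j}}\rceil=t_j^{o(1)}$. Let $Z_j$ count the iterates in window $j$ at distance at least $\epsilon$ from $\Wide$. Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:V}(b) give $\E_{t_j}Z_j=o(N_j)$ uniformly. Since $\sum_jN_j^2/t_{j+1}^2<\infty$, the martingale $\sum_j(Z_j-\E_{t_j}Z_j)/t_{j+1}$ converges. Kronecker's lemma yields $\sum_{i\le j}Z_i=o(t_{j+1})$ almost surely, which proves selection.

By Lemmas~\ref{lem:V}(a) and~\ref{lem:lower} and compactness, $\theta_{k+\lceil1/\alpha_k\rceil}$ lies in a given ball with center in $\Theta$ with conditional probability at least $e^{-C\nu_k}=k^{-o(1)}$. The conditional Borel--Cantelli lemma shows that each such ball is visited infinitely often.

(b) Now $\sum_ke^{-h\nu_k}$ is finite for every $h>0$ and tends to zero as $k_0\to\infty$. By \eqref{eq:track} and the Borel--Cantelli lemma, the interpolated iterates are almost surely an asymptotic pseudo-trajectory of $\Phi$: on time intervals of any fixed length, their distance from the flow tends to zero. A bounded asymptotic pseudo-trajectory of a semi-flow with a strict Lyapunov function and finitely many equilibria converges to an equilibrium (Bena\"im, 1999, Corollary 6.6).

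A local minimizer $a$ is asymptotically stable. So there are a closed ball around $a$ containing no other point of $\Crit$, and a time $T$, such that $\Phi_T$ maps its intersection with $\Theta$ into the concentric ball of half the radius. By \eqref{eq:track}, the iterates return to this ball after every period of flow time $T$, except with probability $\sum_ke^{-h_0\nu_k}$. In that case their limit is $a$. \qed

\section{Proofs for Section \ref{sec:diag}}\label{app:diag}

\subsection{Proof of Theorem \ref{thm:free}}

We first show that the recursion is stable below the radius $\alpha^{-1/(2L-2)}$ and can diverge above it.

\begin{lemma}\label{lem:drift}
There are $\kappa,s\in(0,1/4)$ such that, for small $\alpha_k$, $\rho_k=\kappa\alpha_k^{-1/(2L-2)}$, and $\|\theta_k\|\le\rho_k$,
\[
\E_k\big[e^{s\|\theta_{k+1}\|^2}\mathbf 1\{\|\xi_k\|\le\rho_k\}\big]\le(1-s\alpha_k)e^{s\|\theta_k\|^2}+C\alpha_k .
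\]
\end{lemma}

\begin{proof}
Drop the index $k$. Put $v=\theta+\eta\xi$, $R=f_i(v)-Y_i$, and $\Lambda=1+\LR(\theta)$. Given $\delta\le1/4$, choose $\kappa$ so that $\alpha\|\nabla f_i(v)\|^2\le\delta$ on the event $\mathcal G=\{\|\xi\|\le\rho\}$. On $\mathcal G$ the increment of $\|\theta\|^2$ is at most $\alpha P$, where by Euler's identity
\[
P:=-2\langle\theta,g\rangle+4\delta R^2=-4R\big(L(R+Y_i)-\langle\xi,\nabla_\xi R\rangle\big)+4\delta R^2 .
\]
We record three bounds with constants independent of $\delta$. First, $R$ is a polynomial of degree $L$ in $\xi$ with second moment at most $n\LR(\theta)$. Its coefficients are thus $O(\sqrt\Lambda)$, and $|P|\le C\Lambda(1+\|\xi\|)^{2L}$. Second, \eqref{eq:diss} gives $\E P\le-3\Lambda+C$. Third, maximizing over $R$ gives $P\le C+C\|\xi\|^2\|\nabla f_i(v)\|^2$. For $\alpha\le\delta$, it follows that $\alpha P\le C_2\delta(1+\|\xi\|^2)$ on $\mathcal G$.

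Let $t=\min(\alpha,1/\Lambda)$ and $Z=tP+C_2\delta(1+\|\xi\|^2)\mathbf 1\{t<\alpha\}$. Note that $t\Lambda\le1$, with equality when $t<\alpha$. For small $\delta$, the three bounds give
\[
\alpha P\le Z\le\tfrac14(1+\|\xi\|^2)\ \text{ on }\mathcal G,\qquad|Z|\le Ct\Lambda(1+\|\xi\|)^{2L},\qquad\E Z\le-2t\Lambda+Ct .
\]
On $\mathcal G$ we therefore have $e^{sZ}\le1+sZ+s^2Z^2e^{(1+\|\xi\|^2)/4}$. The right-hand side is positive everywhere, so for small $s$,
\[
\E\big[e^{s\alpha P}\mathbf 1_{\mathcal G}\big]\le1-2st\Lambda+Cst+Cs^2(t\Lambda)^2\le1-st(\Lambda-C).
\]
Outside a fixed ball, \eqref{eq:diss} gives $t(\Lambda-C)\ge t\Lambda/2\ge\alpha$. Inside this ball the bound is at most $1+C\alpha$.
\end{proof}

\begin{lemma}\label{lem:explode}
Suppose $\alpha_{j+1}\ge\alpha_j/2$ for $j\ge k$. There is a constant $C_3$ such that the following holds whenever $A\ge C_3\max(1,\alpha_k^{-1/(2L-2)})$ and $\|\theta_k\|\le A$. An event determined by $\theta_k$ and $\xi_k$, of conditional probability at least $e^{-CA^2}$, implies $\|\theta_{k+1}\|>A$. Given the first $k+1$ steps and this event, $\|\theta_j\|\to\infty$ with probability at least $1/2$.
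\end{lemma}

\begin{proof}
For $v\in\R^p$, let $a(v)$ be the smallest modulus in the first block and $q(v)$ the ratio of its largest and smallest moduli. Call $v$ \textit{dominant} if $q(v)\le4$ and all other entries have modulus at most $\delta a(v)$. For small fixed $\delta$ and large $a(v)$, a dominant $v$ satisfies $|f_i(v)-Y_i|\ge c\,a(v)^L$ for all $i$.

The entries of $g=\nabla\ell_i(v)$ are $2(f_i(v)-Y_i)\bX_{ij}\prod_{\ell'\ne\ell}v_{\ell',j}$. Hence $q(g)=q(v)$ and $a(g)\ge c\,a(v)^m$. The entries of $g$ outside the first block are at most $C\delta^{L-1}a(g)\le\delta a(g)/2$, where we use $L\ge3$.

The perturbed weights $v_j=\theta_j+\eta\xi_j$ satisfy
\[
v_{j+1}=-\alpha_j\nabla\ell_{i_j}(v_j)+(\theta_j+\eta\xi_{j+1}).
\]
Put $b_j=\alpha_ja(v_j)^{2L-2}$. Suppose $v_j$ is dominant, $b_j$ is large, and the bracket has norm at most $Ca(v_j)$. The bracket is then a relative error of order $1/b_j$, so
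\[
a(v_{j+1})\ge4a(v_j),\qquad b_{j+1}\ge2b_j,\qquad q(v_{j+1})\le q(v_j)(1+C/b_j),
\]
and the other entries of $v_{j+1}$ are at most $\delta a(v_{j+1})$.

Take the event that $v_k$ is within distance one of the point with first block $(2A,\dots,2A)$ and all other entries zero. It has conditional probability at least $e^{-CA^2}$. For large $C_3$ it makes $v_k$ dominant with $q(v_k)\le2$ and $b_k$ large, and it gives $\|\theta_{k+1}\|>A$. With probability at least $1/2$, independently, $\eta\|\xi_{k+j}\|\le2^jA$ for all $j\ge1$. The bound on the bracket then holds inductively, and the product of the factors $1+C/b_j$ is at most two. All $v_{k+j}$ are therefore dominant, and $\|\theta_{k+j}\|\ge(4^j-2^j)A$.
\end{proof}

\textit{Divergence.} Let $\mathcal D=\{\|\theta_j\|\to\infty\}$. By L\'evy's zero-one law, the conditional probability of $\mathcal D$ tends to zero almost surely outside $\mathcal D$. For a constant step-size, Lemma~\ref{lem:explode} bounds it away from zero on every bounded set. Hence $\P(\mathcal D)=1$.

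Now let $A_k=C_3\alpha_k^{-1/(2L-2)}$. For a small constant step-size, each step before $\tau$ leaves the ball of radius $A_k\ge\rho_k$ with probability at least $e^{-CA_k^2}$. This gives the upper bound on $\tau$ in Part (a). Under \eqref{eq:sched}, the zero-one law shows that outside $\mathcal D$ only finitely many of the events in Lemma~\ref{lem:explode} occur. By the conditional Borel--Cantelli lemma, $\sum_ke^{-CA_k^2}\mathbf 1\{\|\theta_k\|\le A_k\}<\infty$ there. For $\beta<L-1$ the weights eventually exceed $1/k$. Since $A_k\to\infty$, Kronecker's lemma proves Part (b).

\textit{Survival.} Let $\zeta$ be the first $k$ with $\|\theta_k\|>\rho_k$ or $\|\xi_{k-1}\|>\rho_{k-1}$. For small non-increasing step-sizes, iterating Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:tight}
\E\big[e^{s\|\theta_k\|^2};\ \zeta\ge k,\ \|\xi_{k-1}\|\le\rho_{k-1}\big]\le e^{s\|\theta_0\|^2}\prod_{j<k}(1-s\alpha_j)+C .
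\end{equation}
Markov's inequality and the normal tail bound imply $\P(\zeta=k)\le C(\theta_0)e^{-s\rho_{k-1}^2}$. This proves the lower bound on $\tau\ge\zeta$, and shows $\P(\zeta\le N)\to0$ for the horizon $N$ in Part (a). For $\beta>L-1$ it shows $\P(\zeta<\infty)\to0$ as $k_0\to\infty$.

\textit{Selection.} Consider a window of $N'+N''$ steps satisfying \eqref{eq:adm}, with $N'=\lceil\alpha^{-2}\rceil$ and $N''=\lceil e^{(2\bar V+1)\nu}\rceil$, that begins at a time $k<\zeta$. Since $\rho_k^2=o(1/\alpha)$, the right-hand side of \eqref{eq:tight}, applied from time $k$, is bounded after $N'$ steps. The conditional probability that $\zeta>k+N'$ and $\|\theta_{k+N'}\|>r_1$ is thus at most $Ce^{-sr_1^2}$.

Fix $r_1$ large. Choose $r$ such that every path from the ball of radius $r_1$ to the vicinity of the sphere of radius $r$ costs at least $2\bar V+2$. By \eqref{eq:U} and a union bound over excursions, the recursion with projection radius $r$, started in the smaller ball, touches the sphere within $N''$ steps with probability $o(1)$. Until then it agrees with the unprojected recursion.

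Apply Theorem~\ref{thm:main}(a), let $\alpha\to0$, and then let $r_1\to\infty$. The conditional expected fraction of iterates in the window that precede $\zeta$ and have distance at least $\epsilon$ from $\Wide$ tends to zero uniformly. Summing over windows completes Part (a). The martingale argument for Theorem~\ref{thm:anneal}(a), applied to these counts, proves Part (c) on $\{\zeta=\infty\}$.

\textit{Convergence.} Let $\beta>L-1/2$. On $\{\zeta=\infty\}$, Fatou's lemma and \eqref{eq:tight} give $\liminf\|\theta_k\|<\infty$. For every large integer $r_1$, the flow preserves the ball of radius $r_1$, and $\Phi_1$ maps this ball into its interior. Using the projection radius $r_1+2$ shows that \eqref{eq:track} holds without projection for starting points in this ball. By the Borel--Cantelli lemma, the iterates are bounded and form an asymptotic pseudo-trajectory. Part (d) now follows as in Theorem~\ref{thm:anneal}(b). \qed

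\subsection{Proof of Theorem \ref{thm:sparse}}

Dividing $\theta$ by $\eta$ and the labels by $\eta^L$ rescales the orbits of the flow and multiplies all costs by $\eta^{-2/m}$. We may thus take $\eta=1$. All inequalities below hold once $K_L$ is large enough.

\textit{Costs.} The arithmetic/geometric mean and Maclaurin inequalities, applied block by block, give
\[
|f_i(z)|\le(\|z\|^2/L)^{L/2},\qquad\|\nabla f_i(z)\|^2\le L(\|z\|^2/L)^{L-1}.
\]
By subadditivity, a path whose jumps have total length $t$ costs at least
\begin{equation}\label{eq:cost}
c_*(t)=L\big(t/(2\sqrt L)\big)^{2/m}.
\end{equation}
By \eqref{eq:baljump}, a jump of length $t$ with entries of equal modulus in a single block costs exactly $c_*(t)$.

\textit{Block dynamics.} Put $\omega_j=w_j+D_j\tran(\bY-Dw)$. Since $\|D_j\|=1$,
\begin{equation}\label{eq:target}
|\omega_j-w_j^*|\le\mu_D(\|w\|_1+\|w^*\|_1)+\|D\tran\varepsilon\|_\infty ,
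\end{equation}
and by \eqref{eq:grad} the flow satisfies
\begin{equation}\label{eq:block}
\frac14\frac{d}{dt}w_{\ell,j}^2=\omega_jw_j-w_{\ell,j}^2\prod_{k\ne\ell}(w_{k,j}^2+1).
\end{equation}
Sum over $\ell$, expand, and apply the arithmetic/geometric mean inequality in each degree. This gives
\begin{equation}\label{eq:norm}
\frac14\frac{d}{dt}\sum_\ell w_{\ell,j}^2\le L|w_j|\big(|\omega_j|-\phi(|w_j|^{1/L})\big),
\end{equation}
where the right-hand side is read as zero if $w_j=0$. A block with all moduli equal to $u$ stays balanced by \eqref{eq:balance}. If also $\omega_jw_j>0$, it obeys
\begin{equation}\label{eq:ray}
\dot u=2u^{L-1}\big(|\omega_j|-\phi(u)\big).
\end{equation}

\textit{Critical points.} The function $\psi(u)=\phi(u)-u^L$ in \eqref{eq:stat} is at least $u^{2-L}+u^{L-2}\ge2$. Multiplying \eqref{eq:stat} by $w_j$ and summing gives $2\|w\|_1\le\langle Dw,\bY-Dw\rangle\le\|\bY\|^2/4$. By \eqref{eq:signal} and \eqref{eq:target}, every critical point satisfies $|\omega_j-w^*_j|\le1$. A non-zero block of modulus $u$ has $\omega_jw_j>0$ and $|\omega_j|=\phi(u)\ge2$. Hence all blocks outside $S$ vanish, and the non-zero blocks have the correct signs.

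As $\mu_D\#S<1$, the columns $D_j$, $j\in S$, are independent. The derivative of \eqref{eq:stat} in $\bY$ is thus surjective for every support contained in $S$. As in Lemma~\ref{lem:examples}, $\Crit$ is finite for almost every $\varepsilon$ satisfying \eqref{eq:signal}.

For $j\in S$ let $A_j=|w_j^*|^{1/L}$. By convexity, $\phi<|w_j^*|-1$ on $[1/L,2A_j/3]$. At a critical point, block $j$ is therefore either \textit{off}, with $u<1/L$, or \textit{on}, with $2A_j/3<u\le3A_j/2$.

\textit{Switching a block off is expensive.} Consider a path from a critical point whose jumps have total length at most one. Let $\mathcal O$ be the open set on which the blocks outside $S$ have joint norm below $2$ and the weights in each block $j\in S$ have moduli below $2A_j$. On $\mathcal O$ we have $\|w\|_1\le2^L\|w^*\|_1+2$, and so $|\omega_j-w_j^*|\le1$ for all $j$. As long as the path stays in $\mathcal O$, the following statements hold.
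\begin{itemize}
\item By \eqref{eq:norm}, the flow does not increase the norms of blocks outside $S$. Their joint norm stays at most one.
\item For $j\in S$, the spread $\max_\ell w_{\ell,j}^2-\min_\ell w_{\ell,j}^2$ starts at zero and does not increase along the flow, by \eqref{eq:balance}. The jumps add at most $10A_j$. If some modulus is at least $A_j/3$, all moduli in the block thus differ by at most $30$.
\item If the largest modulus is at least $3A_j/2$, then $|w_j|>|\omega_j|$ and \eqref{eq:block} is negative. The moduli therefore stay at most $3A_j/2+1$.
\end{itemize}
It follows that the path never leaves $\mathcal O$. Suppose now that $\omega_jw_j>0$ and that the smallest modulus lies in $[A_j/3,A_j/2]$. Then \eqref{eq:block} equals
\[
|w_j|\Big(|\omega_j|-|w_j|\prod_{k\ne\ell}(1+w_{k,j}^{-2})\Big)>0 .
\]
A block that starts on thus keeps its signs and keeps all moduli at least $A_j/2-1$. We conclude that $V(a,b)\ge c_*(1)$ whenever some block is on at $a\in\Crit$ and off at $b\in\Crit$.

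\textit{Switching a block on is cheap.} Suppose block $j\in S$ is off at $a\in\Crit$. One jump of length at most $L^{-1/2}$ makes it balanced with modulus $1/L$ and the correct sign. By \eqref{eq:ray}, its modulus stays at least $1/L$ under the subsequent flow. The limit $a'\in\Crit$ therefore has block $j$ on, as well as every block that was on at $a$. Moreover, $V(a,a')\le c_*(L^{-1/2})<c_*(1)$.

In an optimal $a$-tree, the route from $a'$ to $a$ contains an edge $b\to b'$ along which block $j$ is switched off. Deleting this edge and adding $a\to a'$ produces a strictly lighter $b$-tree. Hence $a\notin\Wide$. At every point of $\Wide$ all blocks in $S$ are on, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:scalar}}

Again take $\eta=1$. Formulas \eqref{eq:cost}, \eqref{eq:norm}, and \eqref{eq:ray} apply with $\omega_1=Y_1$. The set $\Crit$ consists of the origin and the balanced points with positive product and modulus $u_-$ or $u_+$.

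If $\|\theta\|\le\sqrt Lu_-$, then $|w_1|^{1/L}\le u_-$, and by \eqref{eq:norm} the flow does not increase $\|\theta\|$. Thus $V(0,b)\ge c_*(\sqrt Lu_-)$ for every non-zero $b\in\Crit$. A single jump attains this value for the points of modulus $u_-$. Hence $\width(0)=L(u_-/2)^{2/m}$, and undoing the scaling gives the stated formula.

From any non-zero $b\in\Crit$, jump along the ray toward the origin to a modulus just below $u_-$. By \eqref{eq:ray} the flow then converges to zero, so $V(b,0)\le c_*(\sqrt L(u_+-u_-))$. If $u_+<2u_-$, this is less than $\width(0)$. Deleting the edge leaving $0$ from an optimal $b$-tree and adding $b\to0$ shows $E(0)<E(b)$. So $\Wide=\{0\}$.

Write $t=u_+^2$, which ranges over $((L-2)/L,\infty)$ as $Y_1$ varies. The condition $u_+<2u_-$ is equivalent to $\phi(u_+/2)>\phi(u_+)$. At a critical point of modulus $u_+$, formula \eqref{eq:diagloss} gives $\LR-\LR(0)=(1+t)^{L-1}(1-t)-1$. It therefore suffices to satisfy
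\[
2^{L-2}(1+t/4)^{L-1}>(1+t)^{L-1}\qquad\text{and}\qquad(1+t)^{L-1}(1-t)<1 .
\]
Both inequalities hold at $t=0.63$ for $L=3$, at $t=0.9$ for $L=4$, and at $t=1$ for $L\ge5$. Being strict, they hold on an open interval. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \textit{ICML}, 2024.
\item W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. \textit{ICML}, 2025.
\item M.~Bazhba, J.~Blanchet, C.-H.~Rhee, and B.~Zwart. Sample path large deviations for L\'evy processes and random walks with Weibull increments. \textit{Annals of Applied Probability}, 30, 2020.
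\item M.~Bena\"im. Dynamics of stochastic approximation algorithms. \textit{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
\item H.~Brezis. \textit{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\item A.~Camuto, X.~Wang, L.~Zhu, C.~Holmes, M.~G\"urb\"uzbalaban, and U.~\c{S}im\c{s}ekli. Asymmetric heavy tails and implicit bias in Gaussian noise injections. \textit{ICML}, 2021.
\item G.~Clara, S.~Langer, and J.~Schmidt-Hieber. Training diagonal linear networks with stochastic sharpness-aware minimization. arXiv:2503.11891, 2025.
\item G.~K.~Dziugaite and D.~M.~Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \textit{UAI}, 2017.
\item M.~I.~Freidlin and A.~D.~Wentzell. \textit{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
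\item B.~Hajek. Cooling schedules for optimal annealing. \textit{Mathematics of Operations Research}, 13, 1988.
\item S.~Hochreiter and J.~Schmidhuber. Flat minima. \textit{Neural Computation}, 9, 1997.
\item P.~Imkeller, I.~Pavlyukevich, and T.~Wetzel. First exit times for L\'evy-driven diffusions with exponentially light jumps. \textit{Annals of Probability}, 37, 2009.
\item J.~C.~Mattingly, A.~M.~Stuart, and D.~J.~Higham. Ergodicity for SDEs and approximations: Locally Lipschitz vector fields and degenerate noise. \textit{Stochastic Processes and their Applications}, 101, 2002.
\item A.~V.~Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \textit{Theory of Probability and its Applications}, 14, 1969.
\item A.~Orvieto, A.~Raj, H.~Kersting, and F.~Bach. Explicit regularization in overparametrized models via noise injection. \textit{AISTATS}, 2023.
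\item G.~O.~Roberts and R.~L.~Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \textit{Bernoulli}, 2, 1996.
\item U.~\c{S}im\c{s}ekli, L.~Sagun, and M.~G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. \textit{ICML}, 2019.
\item M.~Vladimirova, J.~Verbeek, P.~Mesejo, and J.~Arbel. Understanding priors in Bayesian neural networks at the unit level. \textit{ICML}, 2019.
\item X.~Wang, S.~Oh, and C.-H.~Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. \textit{ICLR}, 2022.
\end{list}

\end{document}
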